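# On the Exact Convergence Rates of Nearest Neighbor Classification With Adaptive Choice of k

Claude

*Autonomous unpublished manuscript*

The number of neighbors in a nearest neighbor classifier can be selected afresh for every observation. Ghosh (2007) took the value $k\le\beta$ at which the leading class has the greatest Bayesian strength, and showed that this rule is consistent for continuous class densities. This article removes the continuity assumption and determines the rate of convergence. Apart from an approximation term, the worst excess error is asymptotic to $\{\log\log\beta/(2\beta)\}^{1/2}$ for two classes, but it is $(\log\beta)^{-1-1/\{J(J-2)\}+o(1)}$ for $J\ge3$ classes. For smooth two-class problems, we obtain an expansion with explicit constants, of a kind previously available when the neighborhood size does not depend on the nearby labels. In $d$ dimensions, the best attainable rate is $(\log\log n/n)^{4/(d+4)}$ for two classes and, under a nondegeneracy condition, $(\log n/n)^{4/(d+4)}$ for more. Both logarithms disappear when the uniform prior is replaced by a suitably concentrated one.

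**Key Words:** Bayesian strength function; Dirichlet prior; Law of the iterated logarithm; Misclassification rate; Regret expansion; Universal consistency.

## 1. INTRODUCTION

Suppose that an observation $\mathbf x\in\mathbb R^d$ has to be assigned to one of $J$ classes on the basis of $n$ labeled observations. The $k$-nearest neighbor classifier takes a vote among the $k$ training points closest to $\mathbf x$. Its regret, the amount by which its error rate exceeds the Bayes risk, tends to zero for every distribution if $k\to\infty$ and $k/n\to0$ (Stone 1977). For smooth problems, the leading term of the regret is known exactly. Hall, Park, and Samworth (2008) found it for the usual classifier, Samworth (2012) for weighted votes, and Cannings, Berrett, and Samworth (2020) for a value of $k$ that varies with the feature density.

Less is known when the labels of the neighbors decide the value of $k$. Wang, Neskovic, and Cooper (2005) and Noh, Park, and Lee (2012) enlarged the neighborhood until the vote became convincing. Balsubramani et al. (2019) proved universal consistency and pointwise bounds for a rule of this type. Minimax rates for related rules were derived by Puchkin and Spokoiny (2020), Cai and Wei (2021), Reeve, Cannings, and Samworth (2021), and Zhao and Lai (2021). These analyses give the order of the regret, typically up to logarithmic factors, and not its leading term.

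Ghosh (2007) computed, for every $k$ up to a bound $\beta$, the posterior probability that each class is locally the most probable one, and used the largest of these numbers for classification. His main result (Theorem 3) states that the error rate converges to the Bayes risk if the class densities are continuous, $\beta\to\infty$, and $\beta/n\to0$. It gives no rate.

In this article, we replace that theorem by a finite sample inequality that holds for all distributions. Its stochastic term has the best possible constant for two classes and the best possible exponent for more. We then find the exact regret in smooth problems. To our knowledge, this is the first regret expansion for a classifier that selects $k$ from the labels around the query point. The results reveal a sharp difference between two-class and multiclass problems, and they show how the prior should be chosen. All proofs are in the Appendix.

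## 2. DESCRIPTION OF THE CLASSIFIER AND ITS ERROR RATE

We assume that the training data are $n$ independent copies of $(\mathbf X,Y)\in\mathbb R^d\times\{1,\ldots,J\}$, so the class sizes are random. Let $\mu$ be the law of $\mathbf X$, and let $\mathbf p(\mathbf x)=(p_1(\mathbf x),\ldots,p_J(\mathbf x))$ be the vector of posterior probabilities. The neighbors $\mathbf X_{(1)},\mathbf X_{(2)},\ldots$ of a query point are ordered by Euclidean distance, with ties resolved by independent uniform marks. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.

### 2.1 Bayesian Strength Under a Dirichlet Prior

Let $t_{jk}$ be the number of class $j$ labels among the first $k$ neighbors. Give the local class probabilities a Dirichlet$(a,\ldots,a)$ prior, where $1\le a\le\beta\le n$ are integers. The strength of class $j$ (Ghosh, Chaudhuri, and Murthy 2005; Ghosh 2007) is then

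$$S_k(j)=P\{G_j=\max_l G_l\},$$

where, for the given counts, the $G_l$ are independent Gamma$(t_{lk}+a)$ variables. The adaptive classifier $\hat Y$ selects the class that maximizes $\max_{1\le k\le\beta}S_k(j)$. Ties are resolved by a uniformly random ordering of the classes. Ghosh worked with the uniform prior, $a=1$.

The regret of this classifier is

$$\mathcal E=E\{\max_jp_j(\mathbf X)-p_{\hat Y(\mathbf X)}(\mathbf X)\}.$$

Both $a$ and $\beta$ may depend on $n$. Throughout, we put

$$L=\log(e\beta/a),\qquad \ell=\log L,\qquad \lambda=\sqrt{2\ell/\beta}.$$

### 2.2 Large Sample Behavior of the Regret

We measure the variation of the posteriors over the neighborhoods by

$$\omega=E\max_{k\le\beta}\Big\{\frac1k\sum_{i\le k}\|\mathbf p(\mathbf X_{(i)})-\mathbf p(\mathbf X)\|^2\Big\}^{1/2}.$$

**Theorem 1.** *Fix $J\ge2$ and $\epsilon\in(0,1)$. For $J\ge3$, let $\theta_J=1+1/\{J(J-2)\}$.*

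*(a) There is a constant $C$, depending only on $J$ and $\epsilon$, such that for every distribution and all $1\le a\le\beta\le n$,*

$$\mathcal E\le C\omega+\begin{cases}(1+\epsilon)\sqrt{\ell/(2\beta)}+C\beta^{-1/2},&J=2,\\[2pt] Ca^{-1/2}L^{-\theta_J+\epsilon},&J\ge3.\end{cases}$$

*(b) Whenever $\beta/a$ is large enough, there is a distribution with continuous class densities and $\omega=0$ for which*

$$\mathcal E\ge\begin{cases}(1-\epsilon)\sqrt{\ell/(2\beta)},&J=2,\\[2pt] a^{-1/2}L^{-\theta_J-\epsilon},&J\ge3.\end{cases}$$

*For $J\ge3$, this distribution depends only on $J$, $\epsilon$, and $a$.*

*(c) For every distribution, $\omega\to0$ if $\beta/n\to0$.*

By (a) and (c), $\mathcal E\to0$ for every distribution when $\beta\to\infty$ and $\beta/n\to0$. Hence the conditional error rate converges in probability to the Bayes risk. This is Ghosh's conclusion, now without densities or continuity.

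The slow multiclass rate has a simple explanation. When the two best classes are equally probable, neither builds up much strength. Their best showing is governed by the maximum of a normalized random walk (Darling and Erdős 1956). A clearly inferior class can surpass it with a lucky run among the first $O(\log\log\beta)$ neighbors. On the fixed distribution in (b) with $a=1$, the regret is therefore logarithmic, while that of the usual $\beta$-nearest neighbor classifier is exponentially small in $\beta$.

## 3. EXACT REGRET IN SMOOTH PROBLEMS

Following Hall, Park, and Samworth (2008) and Samworth (2012), we now study the part $\mathcal E_{\mathcal R}$ of the regret that comes from query points in a compact set $\mathcal R$. Let $\mathcal S$ be the set of points of $\mathcal R$ at which the largest posterior is tied. In this section, we assume that $\beta\to\infty$, that $\beta/n\to0$, and that the following conditions hold.

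**(C1)** On an open set containing $\mathcal R$, $\mu$ has a positive and continuously differentiable density $f$, and the $p_j$ are positive and twice continuously differentiable.

**(C2)** At each point of $\mathcal S$, exactly two classes are tied for the maximum, and the difference $\eta$ of their posteriors has a nonzero gradient. The set $\mathcal S$ is nonempty and is the closure of its part interior to $\mathcal R$. Its intersection with $\partial\mathcal R$ has zero $(d-1)$-dimensional measure.

Let $\Omega_d$ be the volume of the unit ball, and define

$$\tau=(\beta/n)^{2/d},\qquad \alpha_j=\frac{f\,\mathrm{tr}(\nabla^2p_j)+2\nabla f\cdot\nabla p_j}{2(d+2)f\,(\Omega_df)^{2/d}}.$$

Near a point of $\mathcal S$ where $\eta=p_i-p_j$, we write $\alpha=\alpha_i-\alpha_j$. This is the familiar bias coefficient of the nearest neighbor vote.

### 3.1 Two-Class Problems

Let $c_d\in(0,1)$ be the root of $1-c=(4/d)\{dc/(d+4)\}^{1+d/4}$. For example, $c_2=3/4$ and $c_4=2\sqrt2-2$. For $\lambda,h\ge0$, put $\Psi(\lambda,h)=(v_1^2+v_2^2)/4$, where

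$$v_1=\min\{c_dh,\;h-\lambda\},\qquad v_2=\max\Big\{c_dh,\;\inf_{0<t\le1}(\lambda t^{-1/2}+ht^{2/d})\Big\}.$$

This function is continuous, homogeneous of degree two, and bounded above and below by positive multiples of $\lambda^2+h^2$.

**Theorem 2.** *If $J=2$ and $\beta/a\to\infty$, then*

$$\mathcal E_{\mathcal R}=\int_{\mathcal S}\frac{f}{|\nabla\eta|}\,\Psi(\lambda,\,|\alpha|\tau)\,dS+o(\lambda^2+\tau^2),$$

*where $dS$ denotes $(d-1)$-dimensional surface measure.*

Take $a=1$, and suppose that $\alpha$ is not identically zero on $\mathcal S$. The best order of the regret is then $(\log\log n/n)^{4/(d+4)}$, attained by $\beta\asymp n^{4/(d+4)}(\log\log n)^{d/(d+4)}$.

For the usual $\beta$-nearest neighbor classifier, the articles just cited give the same integral with $(\beta^{-1}+h^2)/2$ in place of $\Psi(\lambda,h)$. Relative to that expression, the adaptive choice multiplies the regret by $2\log\log\beta$ when $\beta\tau^2\to0$, and by $c_d^2<1$ when $\tau/\lambda\to\infty$. Ghosh's default $\beta=2\sqrt n$ falls in the first case for $d\le3$ and in the second for $d\ge5$.

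### 3.2 Multiclass Problems

Let KL denote Kullback–Leibler divergence. For $s>t\ge0$, define

$$F(s,t)=s\log\frac{2s}{s+t}+t\log\frac{2t}{s+t},$$

and put $F(s,t)=0$ for $s\le t$. Let

$$\gamma=\inf\frac{\mathrm{KL}\{\mathbf q\,\|\,\mathbf p(\mathbf z)\}}{F(q_j,\max_{l\ne j}q_l)}.$$

The infimum is over points $\mathbf z\in\mathcal S$, classes $j$ that are not optimal at $\mathbf z$, and probability vectors $\mathbf q$ with $q_j>\max_{l\ne j}q_l$. Taking $q_j=1$ shows that $\gamma$ is finite.

**Theorem 3.** *Let $J\ge3$ and $a=1$.*

*(a) If $\beta=O(n^{4/(d+4)})$, then $\mathcal E_{\mathcal R}=\beta^{-1/2}(\log\beta)^{-\gamma+o(1)}$.*

*(b) If $\alpha$ is not identically zero on $\mathcal S$, there is $c>0$ such that, for every choice of $\beta$ and all large $n$,*

$$\mathcal E_{\mathcal R}\ge c\,(\log n/n)^{4/(d+4)}.$$

*If $\alpha$ vanishes nowhere on $\mathcal S$, a suitable choice of $\beta$ attains this order.*

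In the range covered by (a), the usual classifier has regret of order $\beta^{-1}$. Thus the multiclass effect costs a polynomial factor even when ties occur only on a smooth boundary. The lower bounds also apply to the total regret of any problem that has one small region satisfying the stated conditions.

### 3.3 Choice of the Prior

A concentrated prior prevents a handful of neighbors from producing a large strength. The next theorem says how concentrated it has to be.

**Theorem 4.** *Let $J\ge2$. An inequality $\mathcal E\le C(\omega+\beta^{-1/2})$ holds for all distributions and all $n$ if and only if $\beta/a$ is bounded. In that case, under (C1) and (C2), $\mathcal E_{\mathcal R}=O(\beta^{-1}+\tau^2)$. In particular, $a=\beta\asymp n^{4/(d+4)}$ gives $\mathcal E_{\mathcal R}=O(n^{-4/(d+4)})$.*

## 4. CONCLUDING REMARKS

Strength maximization is universally consistent, but with the uniform prior its speed depends greatly on the number of classes. With two classes, it pays an iterated logarithm in variance and gains a constant factor in bias. With more classes, chance leads among the first few neighbors can dominate the regret. Taking $a=\beta$ restores the classical rates without changing the form of the rule.

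Our comparisons are asymptotic, and we have made no numerical study. Since $\log\log\beta$ is small in practice, they do not conflict with the favorable experiments of Ghosh (2007). We have not identified the factors hidden in the $o(1)$ exponents, or the best multiclass rate when $\alpha$ vanishes on only part of $\mathcal S$.

## APPENDIX

We first study a *local model*, in which the ordered labels $Y_1,\ldots,Y_\beta$ are independent with laws $\mathbf q_1,\ldots,\mathbf q_\beta$. Let $\bar{\mathbf q}_k=k^{-1}\sum_{i\le k}\mathbf q_i$. Given a probability vector $\mathbf p$ with $p_1=\max_jp_j$, put

$$g_j=p_1-p_j,\qquad b=\max_{k\le\beta}\Big\{\frac1k\sum_{i\le k}\|\mathbf q_i-\mathbf p\|^2\Big\}^{1/2}.$$

Then $\|\bar{\mathbf q}_k-\mathbf p\|\le b$. Also put

$$s_{jk}=t_{jk}+a-1,\qquad F_k(j)=F(s_{jk},\max_{l\ne j}s_{lk}),\qquad V_k(j)=-\log\{1-S_k(j)\}.$$

We call $V_k(j)$ the *evidence* for class $j$. The winner is the class with the largest evidence. Let $\kappa_m=2m/(m+1)$ and, for large $L$, $K_0=\lfloor\beta/\ell^2\rfloor$. Note that $\beta/a=e^{L-1}$.

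Positive constants $c,C$ may change from line to line. Up to the end of the proof of Theorem 1, they depend only on $J$ and the stated small parameters, and limits in the local model are taken as $L\to\infty$.

We use three standard facts. First, let $W_k$ be the partial sums of independent centered variables, each confined to an interval of length two. By Hoeffding's lemma, $\exp(hW_k-kh^2/2)$ is a supermartingale. So for $h>0$ and $z,K\ge0$,

$$P(W_k\ge kh+z\text{ for some }k\ge K)\le\exp(-hz-Kh^2/2).\tag{A.1}$$

Second, the data processing inequality gives, for any event $B$,

$$Q(B)\log\{1/P(B)\}\le\mathrm{KL}(Q\|P)+\log2.\tag{A.2}$$

Third, for $s>t$ and $v=(s-t)/(s+t)$, we have $F(s,t)=(s+t)\sum_{r\ge1}v^{2r}/\{2r(2r-1)\}$. Hence

$$\frac{(s-t)^2}{2(s+t)}\le F(s,t)\le(1+v^2)\frac{(s-t)^2}{2(s+t)}.\tag{A.3}$$

Note also that $F$ is nonincreasing in $t$.

**Result 1:** *For $l\ne j$, $S_k(l)\le\exp\{-F(s_{jk},s_{lk})\}$. Moreover,*

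$$F_k(j)-\log J\le V_k(j)\le F_k(j)+3\sqrt{F_k(j)}+3.$$

**Proof:** Let $s=s_{jk}$, $t=s_{lk}$, $N=s+t$, and $F=F(s,t)$. Then

$$H:=P(G_l>G_j)=P\{\mathrm{Bin}(N+1,1/2)\ge s+1\}.$$

We have $S_k(l)\le H$. If $l$ is the most frequent rival of $j$, we also have $H\le1-S_k(j)\le JH$. So it suffices to show that $e^{-F-3\sqrt F}/8\le H\le e^{-F}$.

This is clear for $s\le t$, since $H\ge1/2$. For $s>t$, let $H_0=P\{\mathrm{Bin}(N,1/2)\ge s\}$, so that $H_0/2\le H\le H_0$. Chernoff's bound gives $H_0\le e^{-F}$, with equality if $t=0$.

If $t>0$, the law $\mathrm{Bin}(N,s/N)$ has median $s$ (Kaas and Buhrman 1980). By Chebyshev's inequality, it gives mass at least $1/4$ to $[s,\,s+2\sqrt{st/N}]$. On this interval, its log-likelihood ratio to $\mathrm{Bin}(N,1/2)$ is at most

$$F+2\sqrt{st/N}\log(s/t)\le F+2(s-t)/\sqrt N\le F+3\sqrt F.$$

Hence $H_0\ge e^{-F-3\sqrt F}/4$. □

The next proof uses the peeling argument of Garivier and Cappé (2011).

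**Result 2:** *Let $\mathcal A$ be a set of $m\ge1$ classes, and let $j\notin\mathcal A$. Suppose that $\bar q_{kl}\ge\bar q_{kj}$ for all $l\in\mathcal A$ and $k\le K$, where $K\le\beta$. Then, for $\epsilon\in(0,1)$ and all $u$,*

$$P\{\max_{k\le K}V_k(j)\ge u\}\le C\log(2+K/a)\,e^{-(1-\epsilon)\kappa_mu}.$$

**Proof:** Let $\pi=1/(m+1)$, and let $I(z)$ be the divergence of Bernoulli$(z)$ from Bernoulli$(\pi)$. For $s\ge t>0$,

$$(s+mt)\,I\{s/(s+mt)\}\ge\kappa_mF(s,t).\tag{A.4}$$

Indeed, both sides and their first derivatives in $s$ vanish at $s=t$. Their second derivatives are $mt/\{s(s+mt)\}$ and $\kappa_mt/\{s(s+t)\}$, and the first is at least the second when $s\ge t$. The case $t=0$ follows by continuity.

Put $N_k=s_{jk}+\sum_{l\in\mathcal A}s_{lk}$ and $z_k=s_{jk}/N_k$. The largest rival count is at least the average count over $\mathcal A$. So, by (A.4), $F_k(j)\ge u>0$ implies that $z_k>\pi$ and $N_kI(z_k)\ge\kappa_mu$.

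For $w>0$, let $\psi=\log(1-\pi+\pi e^w)$ and $\xi_i=w1(Y_i=j)-\psi1(Y_i\in\mathcal A\cup\{j\})$. Direct calculation gives

$$Ee^{\xi_i}=1+(1-e^{-\psi})\sum_{l\in\mathcal A}(q_{ij}-q_{il}).$$

Since $1+x\le e^x$, it follows that $\prod_{i\le k}Ee^{\xi_i}\le1$ for $k\le K$. Also $\psi\ge\pi w$, so $ws_{jk}-\psi N_k\le\sum_{i\le k}\xi_i$. Thus $\exp(ws_{jk}-\psi N_k)$ is bounded by the mean one martingale $\prod_{i\le k}(e^{\xi_i}/Ee^{\xi_i})$.

The positive values of $N_k$ lie in $[a,K+Ja]$. Cover this range by $C\log(2+K/a)$ intervals $[N,(1+\delta)N)$. If $F_k(j)\ge u$ with $N_k$ in one such interval, then $z_k>z$, where $z\in(\pi,1)$ is the nonrandom solution of $I(z)=\kappa_mu/\{(1+\delta)N\}$. If there is no solution, the event is empty. Choose $w$ with $wz-\psi=I(z)$. Then $ws_{jk}-\psi N_k\ge\kappa_mu/(1+\delta)$, and by Doob's inequality this happens for some $k\le K$ with probability at most $e^{-\kappa_mu/(1+\delta)}$.

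Sum over the intervals, use $V_k(j)\le(1+\delta)F_k(j)+C$ from Result 1, and take $\delta$ small. □

We next show that some class always acquires a certain amount of evidence. The argument uses independent blocks, as in the classical law of the iterated logarithm. Put $u_1=2\ell$, and $u_m=\ell/\kappa_{m-1}$ for $m\ge2$.

**Result 3:** *Given $\epsilon\in(0,1)$, there is $\delta\in(0,1/8]$ with the following property. Suppose that $b\le\delta^2$, and that $\mathcal A$ is a set of $m$ classes such that*

$$g_l\le\delta\quad(l\in\mathcal A),\qquad g_l\ge2b+a^{-1/2}L^{-3}\quad(l\notin\mathcal A).$$

*Then, for large $L$,*

$$P\{\max_{k\le K_0}\max_lV_k(l)<(1-\epsilon)u_m\}\le\exp(-L^{\epsilon/5}).$$

**Proof:** Let $k_r=\lceil\sqrt{a\beta}\rceil\lceil L\rceil^{2r}$ for $0\le r\le R$, where $R$ is the last index with $k_R\le K_0$. Then $R\sim L/(4\ell)$ and $k_r/a\ge e^{(L-1)/2}$. Let $B$ be the event that $|t_{lk_r}-Et_{lk_r}|\le L\sqrt{k_r}$ for all $l$ and $r$. By Hoeffding's inequality, $P(B^c)\le CLe^{-2L^2}$.

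Fix $r\ge1$, write $k=k_r$, and let $j$ maximize $\bar q_{kj}$. For $l\notin\mathcal A$, we have $\bar q_{kj}-\bar q_{kl}\ge a^{-1/2}L^{-3}$. Hence $j\in\mathcal A$ and, on $B$,

$$t_{jk}-t_{lk}\ge L\sqrt k\qquad(l\notin\mathcal A).\tag{A.5}$$

If $m=1$, this gives $F_k(j)\ge L^2/3$, which suffices.

Let $m\ge2$, $u=(1-\epsilon/2)u_m$, and $\zeta=\sqrt{4p_1u/k}$. Then $\zeta\to0$ and $k\zeta^2\to\infty$. By Markov's inequality, at least $(1-\delta)k$ indices $i\in(k_{r-1},k]$ satisfy $\|\mathbf q_i-\mathbf p\|\le\delta$. Define a law $Q$ by changing only these $\mathbf q_i$: add $\zeta(m-1)/m$ to coordinate $j$, and subtract $\zeta/m$ from the other coordinates in $\mathcal A$. Since $p_1\ge1/J$, a Taylor expansion gives, for small $\delta$,

$$\mathrm{KL}(Q\|P)\le\{1+o(1)\}\frac{k\zeta^2(m-1)}{2m(p_1-2\delta)}\le(1-\epsilon/3)\ell.$$

Let $B_r$ be the event that, for all $l\in\mathcal A\setminus\{j\}$,

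$$\sum_{k_{r-1}<i\le k}\{1(Y_i=j)-1(Y_i=l)-q_{ij}+q_{il}\}\ge(1-2\delta)k\zeta.$$

Under $Q$, each sum has mean at least $(1-\delta)k\zeta$ and variance at most $k$. So $Q(B_r)\to1$, and (A.2) gives $P(B_r)\ge L^{-1+\epsilon/4}$. The $B_r$ are independent. Hence the probability that none occurs is at most $\exp\{-L^{\epsilon/4}/(5\ell)\}$.

On $B\cap B_r$, for $l\in\mathcal A\setminus\{j\}$,

$$t_{jk}-t_{lk}\ge(1-2\delta)k\zeta-2L\sqrt{k_{r-1}}\ge(1-3\delta)k\zeta.$$

By (A.5), the last bound also holds for $l\notin\mathcal A$. Moreover, $s_{lk}\le k(p_1+\delta)$ for all $l$. So (A.3) gives $F_k(j)\ge(1-3\delta)^2u/(1+J\delta)$. For small $\delta$, Result 1 completes the proof. □

**Result 4:** *(i) If $g_j\ge8b$, then $P(\hat Y=j)\le C\exp(-cg_j\sqrt a)$.*

*(ii) Let $\epsilon>0$. If $h=\min_{j\ne1}g_j-2b\ge(1+\epsilon)\lambda$ and $L$ is large, then $P(\hat Y\ne1)\le C\exp(-c\beta h^2)$.*

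**Proof:** (i) We may assume that $g_j\sqrt a$ exceeds a large constant. Let $\mathcal A=\{l:g_l\le g_j/2\}$, $m=|\mathcal A|$, and $z=\sqrt a/(2J^2)$. For all $k$, we have $\bar q_{kl}-\bar q_{kj}\ge g_j/4$ if $l\in\mathcal A$, and $\bar q_{k1}-\bar q_{kl}\ge g_j/4$ if $l\notin\mathcal A$. By (A.1), outside an event of probability at most $Je^{-g_jz/4}+Je^{-\beta g_j^2/128}\le Ce^{-cg_j\sqrt a}$,

$$t_{jk}-t_{lk}\le z\quad(l\in\mathcal A,\ k\le\beta),\qquad t_{1\beta}-t_{l\beta}\ge\beta g_j/8\quad(l\notin\mathcal A).$$

We show that class $j$ then loses. Fix $k$, and let $\nu=a+\min_{l\in\mathcal A\cup\{j\}}t_{lk}$. For these classes, split $G_l$ into independent parts $G_l'\sim\mathrm{Gamma}(\nu)$ and $G_l''\ge0$. Then $EG_j''\le z$. By Stirling's formula, the Gamma$(\nu)$ density is at most $\nu^{-1/2}$. Therefore

$$S_k(j)\le P(G_j'+G_j''\ge\max_{l\in\mathcal A}G_l')\le\frac1{m+1}+\frac1{2J^2}.$$

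On the other hand, Result 1 and (A.3) give $S_\beta(l)\le e^{-\beta g_j^2/384}$ for $l\notin\mathcal A$. So some class in $\mathcal A$ has strength at least $1/m-Je^{-\beta g_j^2/384}$. This exceeds the preceding bound, because $1/m-1/(m+1)>J^{-2}$.

(ii) Fix a small $\delta$. By (A.1), outside an event of probability at most $Je^{-\delta^2\beta h^2/2}$, class 1 leads every rival by at least $(1-\delta)\beta h$ at $k=\beta$. Since $a/\beta\to0$, this gives $V_\beta(1)\ge(1-\delta)^3\beta h^2/2-\log J$. By Result 2 with $\mathcal A=\{1\}$, another class reaches this level with probability at most $CL\exp\{-(1-\delta)^4\beta h^2/2\}$. Finally, $\log L\le\beta h^2/\{2(1+\epsilon)^2\}$, so it suffices to have $(1-\delta)^4>(1+\epsilon)^{-2}$. □

**Result 5:** *Consider any sequence of two-class local models with $L\to\infty$. Suppose that $\max_kk^{-1}\sum_{i\le k}(q_{i1}-q_{i2})^2=O(\sigma^2)$, where $\lambda\le\sigma\to0$. Put*

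$$e_k=\sqrt{k/\beta}\,(\bar q_{k1}-\bar q_{k2}),\qquad M_\pm=\max_{k\le\beta}(\pm e_k)_+.$$

*For fixed $\epsilon\in(0,1)$, the following statements hold, as do their versions with the classes interchanged.*

*(i) If $M_+\ge\max(M_-,\lambda)+\epsilon\sigma$, then $P(\hat Y=1)\to1$.*

*(ii) If $\sigma=O(\lambda)$ and $M_-\le(1-\epsilon)\lambda$, then $\limsup P(\hat Y=2)\le1/2$.*

**Proof:** Let $Z_k(j)=\sqrt{2V_k(j)/\beta}$, and let $W_k$ be $t_{1k}-t_{2k}$ minus its mean. The inequality of Hájek and Rényi (1955) gives

$$P\{\max_{K_0\le k\le\beta}|W_k|/\sqrt k\ge z\}\le z^{-2}\{1+\log(\beta/K_0)\}.$$

So this maximum is $o_P(\sqrt\ell)$. Uniformly for $k\ge K_0$, we also have $|t_{1k}-t_{2k}|/k=o_P(1)$ and $a/k\to0$. Result 1 implies that $|\sqrt{V_k(j)}-\sqrt{F_k(j)}|\le2$. Hence, by (A.3), uniformly for $K_0\le k\le\beta$,

$$Z_k(1)=(e_k)_++o_P(\sigma),\qquad Z_k(2)=(-e_k)_++o_P(\sigma).\tag{A.6}$$

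Let $P_0$ be the law of fair coin tosses. On the first $K_0$ labels, $\mathrm{KL}(P\|P_0)=O(K_0\sigma^2)=o(\beta\sigma^2)$.

For (i), let $B=\{\max_{k\le K_0}Z_k(2)\ge\lambda+\epsilon\sigma/2\}$. On $B$, class 2 attains evidence at least $\ell+\epsilon^2\beta\sigma^2/8$. Since $\beta\sigma^2\ge2\ell\to\infty$, Result 2 gives $P_0(B)\le Ce^{-c\beta\sigma^2}$, and then (A.2) gives $P(B)\to0$. Also $e_k=o(\sigma)$ uniformly for $k\le K_0$, so $M_+$ is attained beyond $K_0$. Now (i) follows from (A.6).

For (ii), the divergence above tends to zero. By Pinsker's inequality, we may treat the first $K_0$ labels as fair. Result 3 then shows that $\max_{k\le K_0,\,j}Z_k(j)\ge(1-\epsilon/2)\lambda$ with probability tending to one. By (A.6), class 2 stays below this level after $K_0$ with probability tending to one. When both events occur, class 2 can win only if it wins the contest restricted to $k\le K_0$. By symmetry, that has $P_0$-probability $1/2$. □

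**Proof of Theorem 1:** (a) Condition on the query point, the training features, and the marks. This gives a local model with $\mathbf p=\mathbf p(\mathbf X)$, $\mathbf q_i=\mathbf p(\mathbf X_{(i)})$, and $Eb=\omega$. So it suffices to bound $r=\sum_jg_jP(\hat Y=j)$, with $b$ in place of $\omega$. Result 4(i) gives $r\le8b+Ca^{-1/2}$, which settles the case of bounded $L$. We now assume that $L$ is large.

Let $J=2$. If $g_2-2b\ge(1+\epsilon)\lambda$, Result 4(ii) gives $r\le2b+C\beta^{-1/2}$. Otherwise, if $b\ge\lambda/4$, then $r\le g_2\le10b$. In the remaining case, Result 5(ii) applies with $\sigma=\lambda$ and $M_-\le2b<\lambda/2$. As that result holds along every sequence, it gives, uniformly,

$$r\le2b+(1+\epsilon)\{1/2+o(1)\}\lambda.$$

Since $\epsilon$ is arbitrary, the two-class bound follows.

Let $J\ge3$, and take $\delta$ from Result 3. If $b>\delta^2$, then $r\le b/\delta^2$. So suppose that $b\le\delta^2$. The classes with $g_j\le8b+a^{-1/2}L^{-2}$ together contribute at most this amount, which is acceptable because $\theta_J<2$.

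For any other class $j$, put $g'=\min(g_j,\delta)$, $\mathcal A=\{l:g_l\le g'/2\}$, and $m=|\mathcal A|\le J-1$. Then $g'\ge\max(8b,a^{-1/2}L^{-2})$. So Result 3 applies, and $\bar q_{kl}-\bar q_{kj}\ge g'/4$ for all $l\in\mathcal A$ and all $k$.

Let $K=aL^6$. By (A.1), outside an event of probability at most $e^{-L^2/32}$, we have $t_{jk}<t_{1k}$, and hence $V_k(j)\le3$, for all $k\ge K$. Applying Result 2 to $k\le K$, we obtain

$$P(\hat Y=j)\le e^{-L^{\epsilon/5}}+e^{-L^2/32}+C\ell\exp\{-(1-\epsilon)^2\kappa_mu_m\}.$$

Here $\kappa_mu_m/\ell$ equals 2 for $m=1$, and equals $m^2/(m^2-1)\ge\theta_J$ for $2\le m\le J-1$. Since $\epsilon$ is arbitrary, (a) follows.

(b) Give every class the standard normal density, and let the class probabilities be $\mathbf p$. Then $\omega=0$, and the ordered labels are independent with law $\mathbf p$.

For $J=2$, take $p_1-p_2=(1-\epsilon/2)\lambda$. Result 5(ii), with the classes interchanged, gives $P(\hat Y=2)\ge1/2-o(1)$, as required.

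For $J\ge3$, put $m=J-1$ and $\mathbf p^v=(1-v,\ldots,1-v,1+mv)/J$. Fix a small $\delta<J^{-2}$, and let

$$v=\delta a^{-1/2},\qquad\mathbf p=\mathbf p^{-\delta v},\qquad u=(1+\delta)u_m,\qquad K=\lceil4(1+\sqrt\delta)u/(Jv^2)\rceil.$$

Then $g_J=\delta^2a^{-1/2}$ and $K\asymp a\ell=o(\beta)$. Let $Q$ give the first $K$ labels the law $\mathbf p^v$ and the others the law $\mathbf p$.

Under $Q$, the first $m$ classes are equally probable at every step. Apply Result 2 to each of them, with the other $m-1$ as $\mathcal A$. It shows that, with probability tending to one, none of them reaches evidence $u$. Since $Kv^2\to\infty$ and $a=o(K)$, Chebyshev's inequality and (A.3) give, under $Q$,

$$F_K(J)\ge\{1+o_P(1)\}\frac{KJv^2}{4(1+J\delta)}\ge\{1+o_P(1)\}\frac{1+\sqrt\delta}{1+J\delta}\,u.$$

Hence $Q(\hat Y=J)\to1$. Moreover,

$$\mathrm{KL}(Q\|P)=\tfrac12Kmv^2\{1+O(\delta)\}=\theta_J\ell\{1+O(\sqrt\delta)\}+O(1).$$

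By (A.2), $\mathcal E\ge\delta^2a^{-1/2}L^{-\theta_J-O(\sqrt\delta)-o(1)}$. It remains to take $\delta$ small.

(c) For fixed $\mathbf x$, let $\phi=\|\mathbf p(\cdot)-\mathbf p(\mathbf x)\|^2$. By the Lebesgue–Besicovitch theorem (Evans and Gariepy 1992, sec. 1.7), for $\mu$-almost every $\mathbf x$, the $\mu$-averages of $\phi$ over balls centered at $\mathbf x$ tend to zero with the radius. Fix such a point in the support of $\mu$. Given $\delta>0$, choose $\rho$ so that these averages are at most $\delta^2$ for all open or closed balls of positive mass and radius at most $\rho$.

Let $\bar\phi_k$ be the mean of $\phi$ over the first $k$ neighbors. Condition on the distance and the mark of neighbor $k+1$. The first $k$ neighbors, in random order, are then independent draws from $\mu$ restricted to an open ball together with a fraction of its boundary (see Chaudhuri and Dasgupta 2014). If the radius is at most $\rho$, then $\phi$ has mean and variance at most $\delta^2$ under this law. So the conditional mean of $(\bar\phi_k-\delta^2)_+$ is at most $\delta/\sqrt k$.

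Now $b^2\le2\max\bar\phi_k$, where the maximum is over powers of two not exceeding $2\beta$. Since $\beta/n\to0$, neighbor $2\beta+1$ lies within distance $\rho$ with probability tending to one. Summing over the powers of two gives

$$E(b^2\mid\mathbf X=\mathbf x)\le2\delta^2+8\delta+o(1).$$

Dominated convergence completes the proof. □

From here on, constants may depend on the distribution and on $\mathcal R$. We now condition only on the *distances* of the training points from the query point $\mathbf x$, and on the marks. This again gives a local model. Write $\boldsymbol\alpha=(\alpha_1,\ldots,\alpha_J)$.

**Result 6:** *Assume (C1), $\beta\to\infty$, and $\beta/n\to0$. Fix $\epsilon\in(0,1)$. For large $n$ and every $\mathbf x\in\mathcal R$, outside an event of probability at most $Ce^{-c\beta}$, we have for all $k\le\beta$*

$$\|\mathbf q_k-\mathbf p(\mathbf x)-(1+2/d)(k/\beta)^{2/d}\tau\boldsymbol\alpha(\mathbf x)\|\le\epsilon\tau,$$

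$$\|\bar{\mathbf q}_k-\mathbf p(\mathbf x)-(k/\beta)^{2/d}\tau\boldsymbol\alpha(\mathbf x)\|\le\epsilon\tau.$$

*In particular, $\max_k\|\mathbf q_k-\mathbf p(\mathbf x)\|\le C\tau$.*

**Proof:** A label at a small distance $\rho$ has as its law the $f$-weighted average of $\mathbf p$ over the sphere of radius $\rho$. By Taylor's theorem, uniformly on $\mathcal R$, coordinate $j$ of this average is

$$p_j+\frac{\rho^2}{2df}\{f\,\mathrm{tr}(\nabla^2p_j)+2\nabla f\cdot\nabla p_j\}+o(\rho^2)=p_j+(1+2/d)\alpha_jU^{2/d}+o(U^{2/d}),$$

where $U\sim\Omega_df(\mathbf x)\rho^d$ is the mass of the ball.

Let $U_k$ be this mass for the $k$th neighbor. Apply Chernoff's bound to the numbers of points in the balls of mass $t\beta/n$, for $t$ in a fine finite grid in $(0,2]$. For any fixed $\delta>0$, monotonicity then gives $\max_{k\le\beta}|nU_k-k|\le\delta\beta$, outside an event of probability at most $Ce^{-c\beta}$. This proves the first inequality. The second follows by averaging the first with a smaller $\epsilon$. □

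The exceptional event is negligible in every bound below, and we work on its complement. Let $g(\mathbf x)$ be the difference between the two largest posteriors. By (C2), compactness, and the implicit function theorem,

$$\mu\{\mathbf x\in\mathcal R:g(\mathbf x)\le t\}\le Ct.\tag{A.7}$$

Similarly, in any neighborhood of a point of $\mathcal S$ interior to $\mathcal R$, the set $\{-t\le\eta\le-t/2\}$ has mass at least $ct$ for small $t$.

**Proof of Theorem 2:** Let $\eta=p_1-p_2$ and $\sigma=\max(\lambda,\tau)$. Since $\Psi$ is continuous and homogeneous, it suffices to work along subsequences on which $\lambda/\sigma\to\lambda_0$ and $\tau/\sigma\to\tau_0$. Fix a large $T$. By Result 4(ii) and (A.7), the points with $|\eta|>T\sigma$ contribute at most

$$C\int_{\mathcal R}|\eta|e^{-c\beta\eta^2}d\mu=O(\beta^{-1})=o(\sigma^2).$$

Now consider points $\mathbf x_n\in\mathcal R$ with $\mathbf x_n\to\mathbf z\in\mathcal S$ and $\eta(\mathbf x_n)=-\sigma v$. Interchanging the classes if necessary, assume that $h=\tau_0\alpha(\mathbf z)\ge0$. By Result 6, $M_\pm/\sigma$ converge in probability to

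$$m_+(v)=(h-v)_+,\qquad m_-(v)=\max_{0\le t\le1}\sqrt t\,(v-ht^{2/d}).$$

The first function is strictly decreasing while it is positive. The second vanishes for $v\le0$ and is strictly increasing for $v\ge0$. For $0<v\le h$, differentiation gives

$$m_-(v)=\frac{4h}{d}\Big\{\frac{dv}{(d+4)h}\Big\}^{1+d/4}.$$

So the two functions cross only at $v=c_dh$.

Evaluate $v_1$ and $v_2$ at $(\lambda_0,h)$. If $v<v_1$, then $m_+>\max(m_-,\lambda_0)$. If $v>v_2$, then $m_->\max(m_+,\lambda_0)$. The interval $(v_1,v_2)$ is nonempty only if $(1-c_d)h<\lambda_0$, and on it both functions are smaller than $\lambda_0$. Result 5 therefore gives, for $v\notin\{v_1,v_2\}$,

$$P\{\hat Y(\mathbf x_n)=1\}\to\tfrac12\{1(v<v_1)+1(v<v_2)\}.$$

The Bayes rule selects class 1 when $v<0$, and an error costs $\sigma|v|$. For $T$ large enough, the integral over $[-T,T]$ of $|v|$ times the limiting error probability is thus $(v_1^2+v_2^2)/4=\Psi(\lambda_0,h)$.

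Finally, use $\eta$ as a local coordinate near $\mathcal S$, with a partition of unity. On $\{|\eta|\le T\sigma\}$, the element of $\mu$ is $\{f/|\nabla\eta|+o(1)\}\,\sigma\,dv\,dS$. Since $\mathcal S\cap\partial\mathcal R$ is a null set, bounded convergence gives the expansion. □

**Proof of Theorem 3:** *Upper bound in (a).* Here $\tau=O(\beta^{-1/2})=o(\lambda)$. By Result 4(ii) and (A.7), the points with $g>T\lambda$ contribute $O(\beta^{-1/2}L^{-cT^2})$. This is negligible for large $T$.

The remaining points have mass $O(\lambda)=\beta^{-1/2}L^{o(1)}$, and they approach $\mathcal S$ uniformly. For each of them, there is $\mathbf z\in\mathcal S$ such that $\max_i\|\mathbf q_i-\mathbf p\|=o(1)$, where $\mathbf p=\mathbf p(\mathbf z)$. Label the tied classes 1 and 2. Confusing these two classes costs $O(\lambda^2)$ in total. By compactness, $p_1-p_j\ge c$ for $j\ge3$.

By Result 3, the winner has evidence at least $(1-\epsilon)\ell$, except with probability $e^{-L^{\epsilon/5}}$. By (A.1), a class $j\ge3$ trails class 1 for all $k\ge T\ell$, except with probability $L^{-cT}$. Outside these events, $j$ can win only if $F_k(j)\ge(1-2\epsilon)\ell$ for some $k\le T\ell$.

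There are at most $(T\ell+1)^J$ count vectors $k\mathbf q$ with this property. Since $q_{il}\le\{1+o(1)\}p_l$ and $F$ is homogeneous, each has probability at most

$$\{1+o(1)\}^ke^{-k\,\mathrm{KL}(\mathbf q\|\mathbf p)}\le L^{-(1-2\epsilon)\gamma+o(1)}.$$

Taking $T$ large and $\epsilon$ small gives the upper bound.

*Lower bound in (a).* This step does not use the restriction on $\beta$. By (C2) and continuity, we can choose $\mathbf z\in\mathcal S$ interior to $\mathcal R$, a class $j$, and a vector $\mathbf q$ for which the ratio defining $\gamma$ is less than $\gamma+\epsilon$. Label the tied classes 1 and 2. Rearrange the coordinates of $\mathbf q$ other than $q_j$ in the order of those of $\mathbf p(\mathbf z)$, and then replace $q_1$ and $q_2$ by their average. Neither step increases the ratio. So we may assume that $q_1=q_2\ge q_l$ for all $l\ne j$.

Consider the points $\mathbf x$ in a small neighborhood of $\mathbf z$ with $g(\mathbf x)\le\beta^{-1/2}$. They have mass at least $c\beta^{-1/2}$, and selecting class $j$ there costs at least $c$. Let $K=\lceil(1+2\epsilon)\ell/F(q_j,q_1)\rceil$. Let $Q$ give the first $K$ labels the law $\mathbf q$, and the others the law obtained from $\mathbf p(\mathbf x)$ by averaging its first two coordinates.

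Under $Q$, Result 2 with $m=1$ applies to every class other than $j$. So their evidence stays below $(1+\epsilon)\ell$ with probability tending to one. By the law of large numbers and Result 1, $V_K(j)=\{1+2\epsilon+o_P(1)\}\ell$. Hence $Q(\hat Y=j)\to1$.

The posteriors are bounded away from zero, so Result 6 gives

$$\mathrm{KL}(Q\|P)\le\{(1+2\epsilon)(\gamma+\epsilon)+o(1)\}\ell+C(1+\beta\tau^2).$$

By (A.2),

$$\mathcal E_{\mathcal R}\ge c\beta^{-1/2}L^{-(1+2\epsilon)(\gamma+\epsilon)-o(1)}e^{-C\beta\tau^2}.\tag{A.8}$$

In (a), $\beta\tau^2$ is bounded, and the claim follows.

*Lower bound in (b).* Fix $\epsilon$ in (A.8), and then a small $c_0>0$. If $\beta\tau^2\le c_0\log n$, then $\beta\le n^{4/(d+4)+o(1)}$, and (A.8) gives $\mathcal E_{\mathcal R}\ge n^{-3/(d+4)}$ for large $n$. Otherwise, $\tau^2\ge(c_0\log n/n)^{4/(d+4)}$ and $\ell=o(\beta\tau^2)$. It remains to show that $\mathcal E_{\mathcal R}\ge c\tau^2$ in this case.

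Choose a point of $\mathcal S$ interior to $\mathcal R$, and a labeling, such that $\eta=p_1-p_2$ and $\alpha\ge\alpha_0>0$ nearby. For a small $\delta$, consider the nearby points with $-\delta\tau\le\eta\le-\delta\tau/2$. They have mass at least $c\delta\tau$, and class 2 is optimal there. By Result 6, $q_{i1}-q_{i2}\ge-3\delta\tau$ for all $i$, and $\bar q_{\beta1}-\bar q_{\beta l}\ge\alpha_0\tau/2$ for all $l\ne1$. Chebyshev's inequality, (A.3), and Result 1 give

$$P\{V_\beta(1)\ge u\}\to1,\qquad u=\alpha_0^2\beta\tau^2/20.$$

Define $P'$ by averaging $q_{i1}$ and $q_{i2}$ whenever $q_{i1}<q_{i2}$. Then $\mathrm{KL}(P\|P')\le C\delta^2\beta\tau^2$, with $C$ free of $\delta$. Result 2 gives $P'\{\max_kV_k(2)\ge u\}\le e^{-u/2}$ for large $n$. By (A.2), this event has $P$-probability at most $1/2$ if $\delta$ is small. So class 2 loses with probability at least $1/3$, at a cost of at least $\delta\tau/2$. This proves that $\mathcal E_{\mathcal R}\ge c\tau^2$.

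*Attainment in (b).* Choose $\beta$ so that $\beta\tau^2\sim T\log n$. Then $\lambda=o(\tau)$ and $\tau^2\asymp(\log n/n)^{4/(d+4)}$. The constants below do not depend on $T$. By Result 4(ii), for a suitable $C_1$, the error probability is at most $Ce^{-c\beta\tau^2}$ wherever $g>C_1\tau$. Elsewhere, confusing the two best classes, say 1 and 2, costs $O(\tau^2)$ in total by (A.7).

At these remaining points, $|\alpha|\ge c$. By Result 6, the values of $\bar q_{k1}-\bar q_{k2}$ at $k=\beta$ and $k=\lceil\beta/2\rceil$ differ by at least $c\tau$. So one of them has absolute value at least $c\tau/2$. By (A.1), (A.3), and Result 1, the winner has evidence at least $c\beta\tau^2$, except with probability $Ce^{-c\beta\tau^2}$. Result 2 then shows that a third class wins with probability at most $CLe^{-c\beta\tau^2}$. For large $T$, all these probabilities are $O(1/n)$. □

**Proof of Theorem 4:** If $\beta/a$ is bounded, the inequality follows from Theorem 1(a). If $\beta/a\to\infty$ along a subsequence, both lower bounds in Theorem 1(b) are of larger order than $\beta^{-1/2}$, because $a^{-1/2}=\beta^{-1/2}e^{(L-1)/2}$. So the inequality fails.

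For the second assertion, let $\sigma=\beta^{-1/2}+\tau$. Then $\sqrt a\ge c/\sigma$, and $b\le C\sigma$ by Result 6. Result 4(i) gives $P(\hat Y=j)\le Ce^{-cg_j/\sigma}$, a bound that holds trivially when $g_j<8b$. So the regret at $\mathbf x$ is at most $C\sigma e^{-cg(\mathbf x)/\sigma}$. By (A.7), its integral over $\mathcal R$ is $O(\sigma^2)$. □
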